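\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pex}{p_{\mathrm{exp}}}
\newcommand{\GE}{G_{\mathrm{EDF}}}

\title{How Rarely Can a Queue with Deadlines Be Monitored?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete-time M/M/1 queue of Farahvash and Tang, with arrival probability $\lambda$, service probability $\mu$ and a common deadline $D$. Packets are served in order and can be dropped from the head only when a controller looks at the queue. We let the controller choose, at each look, the time of the next one, subject to a budget on its long-run rate of looks. For fixed $\lambda,\mu$ and $D\to\infty$, we find the optimal tradeoff between this budget and the loss in excess of what capacity forces. The benchmark is constantly monitored Earliest Deadline First (EDF). For $\lambda<\mu$, the excess loss falls linearly with the budget and reaches that of EDF at an explicit rate of order $1/D$. For $\lambda=\mu$, a budget of $4x\log D/(\lambda D^2)$ with $x>1$ gives $x/(x-1)$ times the loss of EDF. For $\lambda>\mu$, there is an explicit threshold of order $1/D$: above it EDF is matched, and below it the excess loss is exponentially larger.
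\end{abstract}

\section{Introduction}
A packet with a hard deadline is worthless once the deadline has passed, and serving it delays the packets behind it. With memoryless service, the classical remedy is Earliest Deadline First (EDF), which removes each packet as it expires and minimizes the fraction of packets lost \cite{PT}. Its loss has been studied exactly \cite{Barrer} and in heavy traffic \cite{Kruk}.

Farahvash and Tang \cite{FT} pointed out that EDF presumes a controller that is always watching. They allowed drops only after arrivals, found the optimal policy for $D=2,3$, and proposed heuristics for larger deadlines. Their controller still looks $\lambda$ times per slot, however long the deadline is. This suggests a different question: \emph{if the controller may choose when to look, how few looks does it need, and what does it lose with fewer?}

Letting each observation schedule the next is the idea behind self-triggered control \cite{HJT} and decision processes with controlled observations \cite{HKZ}. For queues, limited control has been studied through service speeds updated at Poisson times \cite{NPR}, the review period of a fluid scheduling model \cite{TS}, and scheduled periods of service rate control \cite{KKS}. These queueing models have holding or energy costs rather than deadlines. To our knowledge, the optimal tradeoff between monitoring rate and deadline loss has not been determined before.

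We determine it in the model of \cite{FT}, for fixed $\lambda,\mu$ and $D\to\infty$. At most a fraction $\min(1,\mu/\lambda)$ of the packets can be served on time, and we call the shortfall from this value the \emph{gap}. The answer has a different shape in each load regime.
\begin{itemize}
\item If $\lambda<\mu$, the optimal gap is asymptotically linear in the budget until it reaches the gap of EDF. This takes less than one look per $D$ slots (Theorem~\ref{under}).
\item If $\lambda=\mu$, the critical budget is $4\log D/(\lambda D^2)$. At $x$ times this budget, the optimal gap is asymptotically $x/(x-1)$ times that of EDF if $x>1$, and it is $D^{-x+o(1)}$ if $x\le1$ (Theorem~\ref{crit}).
\item If $\lambda>\mu$, the gap of EDF is matched above an explicit number of looks per $D$ slots. Below it, we find the optimal decay exponent, or the limiting gap when there is no decay (Theorem~\ref{over}).
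\end{itemize}
The lower bounds cover randomized and history-dependent schedules. We also show that when $\lambda>\mu$ and $\lambda+\mu<1$, a constant number of looks per $D$ slots gives an exponentially smaller gap than \emph{every} policy that looks only at arrivals (Theorem~\ref{arr}).

Section~\ref{form} sets up the problem, and Section~\ref{prev} collects the known tools. Sections~\ref{secU}, \ref{secC} and \ref{secO} treat the three regimes. Section~\ref{num} evaluates the formulas, and Section~\ref{conc} concludes.

\section{Problem Formulation}\label{form}
Fix $\lambda,\mu>0$ with $\nu=1-\lambda-\mu\ge0$. The queue starts empty and obeys the following rules.
\begin{itemize}
\item Independently, each slot contains an arrival with probability $\lambda$, a service \emph{token} with probability $\mu$, and nothing otherwise.
\item A token serves the oldest packet present (the head), if there is one.
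\item A packet that arrives in slot $a$ is \emph{on time} if it is served by slot $a+D$. If it is still present at the end of that slot, it is \emph{expired} from then on.
\end{itemize}

\begin{definition}
A \textbf{timer policy} looks at the queue at time $0$ and at the ends of certain later slots. At each look it learns the whole history, drops any number of packets from the head, and chooses the time of its next look (possibly never). Its choices may be random. If $s<s'$ are consecutive looks, the times $s,\dots,s'-1$ form a \textbf{sleep}.
\end{definition}
The policies we construct observe only the ages of the packets present.

Let $J$ be the lower limit, as $n\to\infty$, of the expected number of on-time services in $n$ slots divided by $\lambda n$. Let $r$ be the upper limit of the expected number of looks divided by $n$. The gap and the optimal gap are
\begin{align*}
G&=\min(1,\mu/\lambda)-J,\\
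G^*(R)&=\inf\{G:\text{timer policies with } r\le R\}.
\end{align*}
For $\lambda\le\mu$, the gap is the fraction of packets lost.

Throughout, $\rho=\lambda/\mu$ and $\beta=1-|\lambda-\mu|$, logarithms are natural, and asymptotic notation refers to $D\to\infty$. The letter $c$ denotes positive constants independent of $D$. We write $A(s,t]$ and $S(s,t]$ for the numbers of arrivals and tokens in slots $s+1,\dots,t$, and put $X=A-S$.

Let $N_t$ be the queue length at the end of slot $t$, after any drops, and let $M_t=A(t-D,t]$. The queue always consists of the $N_t$ latest arrivals, so
\begin{equation}\label{expired}
\text{the head is expired at time }t\iff N_t>M_t .
\end{equation}
Let $\mathcal F_t$ be the history up to time $t$, including decisions. We use one property of timer policies repeatedly: \emph{the time of the first look after $t$ is $\mathcal F_t$-measurable}.

We write $\av{Z_t}$ for the limit of $n^{-1}\sum_{t<n}\E Z_t$. In each proof, this limit and those defining $G$ and $r$ are taken along an arbitrary subsequence of horizons on which the countably many averages involved converge. Bounds valid for all such subsequences imply the stated results. Finally, put
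\[
p_k=\av{\one\{N_t=k\}},\qquad \pex=\av{\one\{N_t>M_t\}}.
\]

\section{Previous Results}\label{prev}
The two lemmas of this section are standard. We include proofs for the exact forms that we need.

\subsection{Earliest Deadline First}
EDF looks in every slot and drops exactly the expired packets. Its gap is denoted by $\GE$. The next lemma is a pathwise form of its optimality \cite{PT}, and an instance of greedy matching in convex bipartite graphs \cite{Glover}.

\begin{lemma}\label{edf}
On any finite sequence of slots starting with an empty queue, no way of dropping from the head gives more on-time services than EDF. Moreover,
$\lambda J_{\mathrm{EDF}}(\lambda,\mu)=\mu J_{\mathrm{EDF}}(\mu,\lambda)$.
\end{lemma}
\begin{proof}
Let $C$ count on-time services and $Q$ the unexpired packets present, with primes for EDF. We check that $C'\ge C$ and $C'+Q'\ge C+Q$ are preserved. An arrival raises both sums by one, and a token changes neither. If a token raises $C$ but not $C'$, then $Q'=0<Q$, so $C'>C$ beforehand. Expiry replaces $Q$ and $Q'$ by their minima with $M_t$, and drops can only lower $Q$. This proves the first claim.

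Now consider disjoint pairs $(a,t)$ of an arrival slot and a token slot with $0<t-a\le D$. Crossing pairs can be uncrossed, so a largest set of pairs may be taken in order. Dropping the head whenever it is unpaired then serves each paired packet no later than its token. Hence the count of EDF equals the largest number of pairs. That number is unchanged when time is reversed and arrivals are exchanged with tokens.
\end{proof}

\subsection{Level Crossings}
\begin{lemma}\label{level}
For any policy that does not see the future, $\mu p_{k+1}\le\lambda p_k$. Equality holds if no drop ever leaves $k$ or fewer packets. If $\lambda\ge\mu$, then
\begin{equation}\label{waste}
G=(\mu/\lambda)(p_0+\pex).
\end{equation}
\end{lemma}
\begin{proof}
Arrivals move the queue from $k$ to $k+1$ at rate $\lambda p_k$. Tokens move it back at rate $\mu p_{k+1}$, and all other downward crossings are drops. The numbers of crossings in the two directions differ by at most one. For \eqref{waste}, on-time services occur at rate $\mu(1-p_0-\pex)$.
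\end{proof}

\subsection{An Intuitive Example}
A timer can imitate EDF by sleeping until the deadline of the current head, or for $D$ slots if the queue is empty. This takes at least one look per $D$ slots. If $\lambda>\mu$ it takes at least $\lambda-\mu$ looks per slot, since each drop needs its own look.

There are two ways to do better. A queue needs time to become dangerous, so a controller that sees a short queue can sleep for more than $D$ slots. The controller can also buy a longer sleep by dropping packets early, at the risk of an idle server later. The first effect settles the case $\lambda<\mu$, and both enter when $\lambda\ge\mu$.

\section{The Case $\lambda<\mu$}\label{secU}
Put $\lambda'=\lambda/\beta$, so that $\lambda<\lambda'<\mu$, and define
\[
T=\Big(1+\frac{\lambda'}{\mu-\lambda}\Big)D,\qquad \kappa=1-\frac{\lambda'}{\mu}.
\]

\begin{theorem}\label{under}
Let $\lambda<\mu$. Then $\GE\sim\kappa\beta^D$, and for every fixed $x>0$,
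\[
G^*(x/T)\sim\big(\kappa+(1-\kappa)(1-x)^+\big)\beta^D .
\]
\end{theorem}

\subsection{How a Deadline Is Missed}
Let $N^\circ_t$ be the queue that never drops. Every policy has $N_t\le N_t^\circ$, and \emph{busy period} will always refer to $N^\circ$. Call a packet \emph{endangered} if it expires in $N^\circ$. A policy that drops only expired packets loses only endangered ones.

The next lemma shows that $T$ is the warning time before a miss. Its description of the buildup follows the classical picture of large delays \cite{Asm}.

\begin{lemma}\label{palm}
In the stationary version of $N^\circ$, a packet arriving in slot $0$ is endangered with probability $\beta^D$. Condition on this event, and let $-\sigma$ be the first slot of its busy period. For every small fixed $\eta>0$, with probability tending to one:
\begin{enumerate}
\item[(i)] $|\sigma+D-T|\le\eta D$;
\item[(ii)] $N^\circ_t\ge\sqrt D$ for $D-T+2\eta D\le t\le D$;
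\item[(iii)] no packet of this busy period expires before time $(1-\eta)D$.
\end{enumerate}
The conditional probability that EDF loses the packet tends to $\kappa$.
\end{lemma}
\begin{proof}
The chain $N^\circ$ is reversible with stationary law $(1-\rho)\rho^k$, and $N_0^\circ=N_{-1}^\circ+1$. The packet is endangered exactly when $\Gamma=N_0^\circ-S(0,D]\ge1$. Given slots $1,\dots,D$, this has probability $\rho^{S(0,D]}$, whose mean is $\beta^D$.

Under the conditioning, slots $1,\dots,D$ are therefore independent, with arrival and token probabilities both equal to $\lambda'$. The variable $\Gamma$ is independent of them, with a geometric law that does not depend on $D$. By reversibility, slots $-1,-2,\dots,-\sigma$ are read from a further independent sequence with arrival probability $\mu$ and token probability $\lambda$, stopped when arrivals exceed tokens by $N_0^\circ-1$. The law of large numbers gives, in probability, $\sigma=T-D+o(D)$ and
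\[
N_t^\circ=\lambda'D+(\mu-\lambda)\min(t,0)+o(D)
\]
uniformly for $-\sigma\le t\le D$. This proves (i) and (ii).

No packet of the busy period expires before time $D-\sigma$. For $D-\sigma\le t\le D$, the number of expired packets in $N^\circ$ is the positive part of
\[
Y_t=A(-\sigma-1,t-D]-S(-\sigma-1,t].
\]
We have $Y_{D-k}=\Gamma-W_k$, where
\[
W_k=A(-k,0]-S(D-k,D].
\]
The token probabilities involved are at most $\lambda'$. Hence, in probability, $W_k\ge(\mu-\lambda')k-o(D)$ uniformly for $k\le\sigma$. This proves (iii).

Until its queue empties, EDF has dropped $\max_{u\le t}Y_u^+$ packets of the busy period by time $t$. By (iii), it drops none before $(1-\eta)D$ and at most $\eta D+1$ by time $D$. For $\eta<\lambda'/2$ it therefore does not empty by time $D$, with probability tending to one. It then loses our packet exactly when $W_k\ge1$ for all $1\le k\le\sigma$. By (iii), only $k\le\eta D$ matters.

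Now $W_1=1$ with probability $1-\lambda'$, and otherwise $W_1=0$. In this range the later increments are independent. They equal $+1$ with probability $\mu(1-\lambda')$ and $-1$ with probability $\lambda'(1-\mu)=\rho\mu(1-\lambda')$. By the gambler's ruin formula, the probability of staying positive tends to $(1-\lambda')(1-\rho)=\kappa$.
\end{proof}

Busy periods are independent and identically distributed, so these stationary probabilities are also long-run frequencies. In particular, $\GE\sim\kappa\beta^D$.

\subsection{Proof of Theorem~\ref{under}}
\emph{Upper bound.} Look periodically, with period $H=\lceil(1+\eta)T/x\rceil$ and a uniformly random phase. If a periodic look finds at least $\sqrt D$ packets, run EDF for the next $\lceil T\rceil$ slots. Drop nothing otherwise. For large $D$,
\[
r\le\big(1+\lceil T\rceil\rho^{\sqrt D}\big)/H\le x/T .
\]

Take an endangered packet, and measure time from its arrival. Independently of the traffic, a periodic look falls in $[D-T+2\eta D,(1-\eta)D)$ with probability
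\[
f=\min\{1,(T-3\eta D)/H\}+o(1).
\]
If this happens and (i)--(iii) hold, the policy agrees with EDF from the start of the busy period through time $D$. Hence $G\le(f\kappa+1-f+o(1))\beta^D$. Let $\eta\to0$.

\emph{Lower bound.} Take any timer policy with $r\le x/T$, and now let $H=\lceil(1+\eta)T\rceil$. In a busy period, let $Z'$ be the number of packets that EDF loses. Let $Z$ be the number that expire in $N^\circ$ at most $H$ slots after the first slot of the period. Busy periods start at rate $\lambda(1-\rho)$, so Lemma~\ref{palm} gives
\[
(1-\rho)\,\E[Z-Z']=(1-\kappa+o(1))\beta^D .
\]

Let $U_t$ be the indicator that there is no look in $(t,t+H+1]$. By Lemma~\ref{edf}, the policy loses at least $Z'$ packets in every busy period. It loses at least $Z$ if the period starts in slot $t+1$ and $U_t=1$. As $U_t$ is $\mathcal F_t$-measurable,
\begin{equation}\label{lowU}
G\ge\GE+\av{U_t\one\{N_t^\circ=0\}}\,\E[Z-Z'].
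\end{equation}

It remains to show that the controller cannot time its looks so that $U_t=1$ mostly during busy periods. We have
\[
\E[N^\circ_{t+1}-N^\circ_t\mid\mathcal F_t]=\mu\big(\one\{N_t^\circ=0\}-(1-\rho)\big).
\]
Within a sleep starting at $s$, the times with $U_t=1$ form an initial segment. The increments of $N^\circ$ over that segment sum to at least $-N_s^\circ$. Multiplying by $U_t$ and averaging gives
\begin{multline*}
\mu\av{U_t\one\{N_t^\circ=0\}}-\mu(1-\rho)\av{U_t}\\
\ge-r\sqrt D-\av{N_t^\circ\one\{N_t^\circ>\sqrt D\}}=-o(1).
\end{multline*}
Also $\av{U_t}\ge(1-(H+1)r)^+$. Substituting in \eqref{lowU} and letting $\eta\to0$ completes the proof. \hfill$\square$

\section{The Case $\lambda=\mu$}\label{secC}
A packet with $K=\lambda D$ packets ahead of it waits about $D$ slots. In this section we put
\[
T=\frac{\lambda D^2}{4\log D}=\frac{K^2}{4\lambda\log D}.
\]

\begin{theorem}\label{crit}
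Let $\lambda=\mu$. Then $\GE\sim1/(\lambda D)$. For every fixed $x>1$,
\[
G^*(x/T)\sim\frac{x}{x-1}\,\GE .
\]
For fixed $0<x\le1$, we have $G^*(x/T)=D^{-x+o(1)}$ and $G^*(x/T)/\GE\to\infty$.
\end{theorem}
The value of $\GE$ agrees with the heavy-traffic formula (1.2) of \cite{Kruk}.

\subsection{Fluctuations during a Sleep}
The walk $X$ has bounded symmetric steps of variance $2\lambda$. By Cram\'er's theorem \cite[Ch.~XVI.7]{Feller}, $\Prob(X(0,n]\ge z\sqrt{2\lambda n})$ is asymptotic to the standard Gaussian tail at $z$ when $z\to\infty$ with $z=o(n^{1/6})$. Hence, uniformly for $u,v$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{md}
\Prob\big(X(0,\lfloor vT\rfloor]\ge uK\big)=D^{-u^2/v+o(1)}.
\end{equation}
If $t$ lies in a sleep starting at $s$, then
\[
X(s,t]\le N_t-N_s\le\max_{s\le j\le t}X(j,t].
\]
If also $t-s\le vT$, L\'evy's maximal inequality and \eqref{md} give
\begin{equation}\label{fluct}
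\Prob\big(|N_t-N_s|\ge uK\mid\mathcal F_s\big)\le D^{-u^2/v+o(1)}.
\end{equation}
Let $L_t$ be the length of the sleep containing $t$. Each complete sleep contributes one to $\sum_t1/L_t$, so $r=\av{1/L_t}$.

\subsection{The Policy}
Fix $\theta>0$, $b\in(0,1)$ and $\eta>0$ with $b+4\eta<1$.

\textbf{Quadratic sleep policy.} At each look, keep only the $\lfloor bK\rfloor$ youngest packets. If $yK$ packets remain, sleep for $\lceil\theta(1-2\eta-y)^2T\rceil$ slots.

\begin{lemma}\label{quad}
This policy has $G\le1/(bK)+O(D^{-(1+\eta)/\theta})$ and
\[
\theta rT\le\frac1b\int_0^{b+\eta}\frac{dy}{(1-3\eta-y)^2}+o(1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{level}, $p_0=\dots=p_{\lfloor bK\rfloor}$ and no $p_k$ is larger. Thus $p_k\le1/(bK)$ for all $k$.

Apply \eqref{fluct} with $u=1-\eta-y$ and $v=\theta(1-2\eta-y)^2$. Since $u^2/v\ge(1+\eta)^2/\theta$, for large $D$ and all $t$ we get
\[
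\Prob(N_t\ge(1-\eta)K)\le D^{-(1+\eta)/\theta}.
\]
An expired head at time $t$ requires $N_{t-D}>S(t-D,t]$. Moreover, $S(t-D,t]\ge(1-\eta)K$ except with probability $e^{-cD}$. This bounds $\pex$, and \eqref{waste} gives the bound on $G$.

By \eqref{fluct}, $|N_t-N_s|\le\eta K$ except with probability $o(1)$. In that case $N_t\le(b+\eta)K$ and $\theta T/L_t\le(1-3\eta-N_t/K)^{-2}$. In all cases $T/L_t$ is bounded. Averaging and using $p_k\le1/(bK)$ gives a Riemann sum for the stated integral.
\end{proof}

\subsection{Longer Sleeps Are Rare}
\begin{lemma}\label{long}
Fix $\theta>0$ and $\eta\in(0,1)$, and let $w(y)=(1+3\eta-\min(y,1))^{-2}$. If timer policies satisfy $\pex=O(D^{-1/\theta})$ along a sequence $D\to\infty$, then along it
\[
(1+\eta)\theta rT\ge\av{w(N_t/K)}-o(1).
\]
\end{lemma}
\begin{proof}
For a sleep starting at $s$, put $y=\min(N_s/K,1)$, $u=1+\eta-y$ and $v=\theta(1+2\eta-y)^2$. Call the sleep \emph{long} if its length is at least $(1+\eta)vT$.

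Let $t\ge s+vT+D$ lie in a long sleep. The increment of $X$ from $s+\lfloor vT\rfloor$ to $t-D$ is nonnegative with probability at least $1/2$. By \eqref{md},
\[
\Prob\big(N_{t-D}\ge(1+\eta)K\mid\mathcal F_s\big)\ge D^{-u^2/v+o(1)}.
\]
Independently, $S(t-D,t]<(1+\eta)K$ with probability $1-o(1)$. When both events occur, the head is expired at time $t$. Since
\[
\frac{u^2}{v}\le\frac1\theta\Big(\frac{1+\eta}{1+2\eta}\Big)^2,
\]
this has probability at least $D^{-1/\theta+c}$.

For large $D$, such times $t$ make up at least a fraction $\eta/3$ of each long sleep. A sleep cut off by the horizon changes this count by a bounded amount. The hypothesis on $\pex$ therefore implies that long sleeps cover a fraction $O(D^{-c})$ of all times.

The other sleeps have length $O(T)$. In them, \eqref{fluct} gives $|N_t-N_s|\le\eta K$ except with probability $o(1)$, and then $(1+\eta)\theta T/L_t\ge w(N_t/K)$. As $w$ is bounded, averaging proves the lemma.
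\end{proof}

\subsection{Proof of Theorem~\ref{crit}}
\emph{Upper bounds.} As $\eta\to0$, the bound on $\theta rT$ in Lemma~\ref{quad} tends to $1/(1-b)$. For $x>1$, take $\theta=1$, any $b<1-1/x$, and $\eta$ small. The budget is met and $KG\le1/b+o(1)$. For $x\le1$, take any $\theta>1/x$, and then $b$ and $\eta$ small. The budget is met and $G=O(D^{-1/\theta})$.

\emph{The gap of EDF.} Lemmas~\ref{edf} and \ref{quad}, with $\theta=1$ and $b\to1$, give $K\GE\le1+o(1)$. Under EDF, $N_t\le M_t\le(1+\eta)K$ with probability $1-o(1)$. Since $p_k\le p_0=\GE$ for all $k$, the reverse inequality follows.

\emph{Lower bounds.} Let $r\le x/T$. Suppose that $KG\le1/b$ along a sequence $D\to\infty$, where $b\in(0,1)$. Then $p_k\le p_0\le1/(bK)$ for all $k$. Since $w$ is nondecreasing,
\[
\av{w(N_t/K)}\ge\frac1b\int_0^bw(y)\,dy-o(1).
\]
Lemma~\ref{long} with $\theta=1$ and $\eta\to0$ gives $x\ge1/(1-b)$. Hence $\liminf KG^*(x/T)\ge x/(x-1)$ for $x>1$, and $KG^*(x/T)\to\infty$ for $x\le1$.

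Finally, suppose that $G\le D^{-1/\theta}$ along a sequence. Since $w\ge(1+3\eta)^{-2}$, Lemma~\ref{long} gives $\theta x\ge1$. Hence $G^*(x/T)\ge D^{-x-o(1)}$. \hfill$\square$

\begin{remark}
For $x>1$, a fixed period is strictly suboptimal. Suppose the period is $T/x$ and $G=O(1/D)$. The proof of Lemma~\ref{long} with $\theta=1$ shows that $N_t/K\le1-1/\sqrt x+o(1)$ at all but a vanishing fraction of times. As $p_k\le p_0$, this forces $G/\GE\ge\sqrt x/(\sqrt x-1)-o(1)$.
\end{remark}

\section{The Case $\lambda>\mu$}\label{secO}
Put $q=\mu/\lambda$, $\ell=\log(\lambda/\mu)$, $\gamma=-\log\beta$, and
\[
\tau=1-\frac{\gamma}{\lambda\ell},\qquad \bar\tau=\frac{\lambda}{\lambda-\mu}.
\]
Since $\beta=1-\lambda+\lambda q>q^\lambda$, we have $0<\tau<1<\bar\tau$. For $h\ge0$, define
\begin{align*}
\psi_h(z)={}&z\lambda(1-h)^+-\min(h,1)\log(1-\mu+\mu e^{-z})\\
&-(h-1)^+\log(\nu+\lambda e^z+\mu e^{-z}),\\
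F(h)={}&\sup_{z\ge0}\frac{\ell\,\psi_h(z)}{\ell+z}.
\end{align*}

\begin{theorem}\label{over}
Let $\lambda>\mu$. Then $\GE\sim q(1-q/\beta)\beta^D$. Fix $h>0$ and write $G^*=G^*(1/(hD))$.
\begin{enumerate}
\item[(a)] If $h<\tau$, then $G^*\sim\GE$.
\item[(b)] If $\tau<h<\bar\tau$, then $G^*=e^{-F(h)D+o(D)}$, and $0<F(h)<\gamma$.
\item[(c)] If $h\ge\bar\tau$, then $G^*\to q(1-\bar\tau/h)$.
\end{enumerate}
\end{theorem}
The formula for $\GE$ follows from Theorem~\ref{under} and the symmetry in Lemma~\ref{edf}.

\subsection{The Two Sources of Waste}
By \eqref{waste}, we must control expired heads and empty queues. We begin with expired heads. For a time $s$ and a lag $k\ge0$, put
\[
V_k=A(s,s+(k-D)^+]-S(s,s+k]-\lambda(D-k)^+ .
\]
This variable is independent of $\mathcal F_s$, and for all real $z$,
\begin{equation}\label{mgf}
\E e^{zV_k}=e^{-D\psi_{k/D}(z)}.
\end{equation}
Given $\eta>0$, call $s\ge D$ \emph{regular} if $|A(s-j,s]-\lambda j|\le\eta D$ for all $0\le j\le D$. By Hoeffding's inequality, this fails with probability at most $e^{-cD}$.

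If there is no look in $(s,s+k]$, then $N_{s+k}\ge N_s+X(s,s+k]$. For regular $s$ this gives
\begin{equation}\label{late}
N_{s+k}-M_{s+k}\ge N_s+V_k-\eta D .
\end{equation}
For $k\ge D$, neither regularity nor the term $\eta D$ is needed. Without that term, equality then holds unless a token in $(s,s+k]$ finds the queue empty.

\begin{lemma}\label{F}
For $z\ge0$ and $h\le h'$, we have $0\le\psi_h(z)-\psi_{h'}(z)\le z(h'-h)$. The function $F$ is continuous and nonincreasing, and $0<F(h)<\gamma$ for $\tau<h<\bar\tau$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the first logarithm in $\psi_h$ lies in $[-\mu z,0]$ and the second lies in $[0,z]$. Thus $-z\le\partial_h\psi_h(z)\le0$ for $h\ne1$. This gives the first claim and the continuity and monotonicity of $F$. Since $\psi_h(0)=0$ and $\psi_h'(0)=\lambda-(\lambda-\mu)h$, we have $F(h)>0$ for $h<\bar\tau$.

Let $m=-\log(1-\mu)$. For $h\le1$ we have $\psi_h(z)\le z\lambda(1-h)+hm$, so
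\begin{equation}\label{Fmax}
F(h)\le\max\{\lambda\ell(1-h),\,hm\}.
\end{equation}
The first entry is below $\gamma$ when $h>\tau$. By monotonicity, it suffices to show that $\tau m<\gamma$.

The concave function $-\log(1-\lambda+\lambda e^{-z})$ vanishes at $0$, and it has value $\gamma$ and slope $\mu/\beta$ at $z=\ell$. Hence $\gamma/\ell\ge\mu/\beta$, which gives $\tau\le(\lambda-\mu)(1-\lambda)/(\lambda\beta)$. Using $m\le\mu/(1-\mu)$ and $\beta(1-\mu)\ge1-\lambda$, we obtain $\tau m\le q(\lambda-\mu)<\gamma$.
\end{proof}

The next lemma bounds the idleness caused by early drops.

\begin{lemma}\label{idle}
If a policy drops only expired packets and packets outside the $B$ youngest, then
\[
p_0\le \GE/q+q^B/(\lambda-\mu).
\]
\end{lemma}
\begin{proof}
Let $\bar N_0=0$ and $\bar N_t=\min\{(\bar N_{t-1}+X(t-1,t])^+,M_t,B\}$. The EDF queue $N'_t$ obeys the same recursion without $B$. By induction, $\bar N_t\le N_t$ and $\bar N_t\le N'_t$.

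Consider the bounded process $\Phi_t=q^{\bar N_t}-q^{N'_t}$. Before truncation, one slot changes $q^n$ by $-(\lambda-\mu)\one\{n=0\}$ in expectation. Truncating both queues at $M_t$ does not increase $\Phi$, and truncating $\bar N$ at $B$ increases it by at most $q^B$. Therefore
\[
(\lambda-\mu)\av{\one\{\bar N_t=0\}-\one\{N'_t=0\}}\le q^B .
\]
By \eqref{waste}, $\av{\one\{N'_t=0\}}=\GE/q$.
\end{proof}

\subsection{The Policy}
Fix $y,\eta>0$ and let $H=\lceil(h+\eta)D\rceil$.

\textbf{Trim-and-test policy.} At each look, drop the expired packets and all packets outside the $\lfloor yD\rfloor$ youngest. Then test whether, for every $0\le j\le D$, at most $((y+\eta)D-\lambda j)^+$ of the remaining packets have age at least $j$. If so, sleep for $H$ slots. Otherwise sleep for one slot.

The number of packets of age at least $j$ at time $s$ is $(N_s-A(s-j,s])^+$, so the test is passed at regular times. Thus $r\le1/H+e^{-cD}\le1/(hD)$ for large $D$.

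An expired head can occur only at a time $s+k$, where the test was passed at $s$ and $k<H$. If $k\le D$, more than $S(s,s+k]$ packets must have had age at least $D-k$ at time $s$. This implies
\begin{equation}\label{need}
V_k>-(y+\eta)D .
\end{equation}
If $k>D$, the equality case of \eqref{late} gives \eqref{need}, unless the queue was empty earlier in the sleep. Each time with an empty queue accounts for at most $H$ such exceptions.

\subsection{Proof of Theorem~\ref{over}}
\emph{Part (a).} As $h<\tau$, we can choose $y$ with $\gamma/\ell<y<\lambda(1-h)$. For small $\eta$ we have $H\le D$ and $V_k\le-\lambda(D-H)<-(y+\eta)D$ for all $k<H$. So \eqref{need} never holds, and $\pex=0$. Lemma~\ref{idle} gives $G\le\GE+O(e^{-\ell yD})$, and $\ell y>\gamma$. Lemma~\ref{edf} gives $G^*\ge\GE$.

\emph{Part (b), upper bound.} Fix $z>0$ with $\psi_h(z)>0$, and take $y=\psi_h(z)/(\ell+z)$. By Markov's inequality, \eqref{mgf} and Lemma~\ref{F}, for each $k<H$ the event \eqref{need} has probability at most
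\[
e^{D(z(y+\eta)-\psi_{h+\eta}(z))}\le e^{-D(\ell y-2\eta z)}.
\]
Hence $\pex\le Hp_0+e^{-D(\ell y-2\eta z)}$. Since $\ell y\le F(h)<\gamma$, Lemma~\ref{idle} gives $p_0=O(e^{-\ell yD})$. Let $\eta\to0$ and take the supremum over $z$.

\emph{Part (b), lower bound.} Take any timer policy with $r\le1/(hD)$. For small $\eta>0$, put $k=\lfloor(h-\eta)D\rfloor$ and $y=F(h-\eta)/\ell$. The times $s$ with no look in $(s,s+k]$ have frequency at least $1-kr\ge\eta/h$.

By Lemma~\ref{level}, the times with $N_s<(y+2\eta)D$ have frequency $O(p_0e^{\ell(y+2\eta)D})$. If this frequency is at least $\eta/(3h)$, then $G\ge c\,e^{-\ell(y+2\eta)D}$.

Otherwise, for large $D$, a fraction at least $\eta/(3h)$ of the times $s$ are regular, have $N_s\ge(y+2\eta)D$, and have no look in $(s,s+k]$. All three conditions are $\mathcal F_s$-measurable. By \eqref{expired} and \eqref{late},
\[
\pex\ge\frac{\eta}{3h}\,\Prob\big(V_k>-(y+\eta)D\big).
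\]
By \eqref{mgf}, $D^{-1}\log\E e^{zV_k}$ converges to $-\psi_{h-\eta}(z)$, which is finite and differentiable on $\mathbb R$. The G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ} then gives $V_k/D$ a large deviation principle with rate function $I(v)=\sup_z(zv+\psi_{h-\eta}(z))$. By the definition of $y$,
\[
\inf_{v\ge-y}I(v)=\sup_{z\ge0}\big(\psi_{h-\eta}(z)-zy\big)\le\ell y .
\]
Hence $\pex\ge e^{-\ell yD-o(D)}$. In both cases $G\ge e^{-(F(h-\eta)+2\eta\ell)D-o(D)}$. Let $\eta\to0$.

\emph{Part (c).} For the lower bound, take $k=\lceil(\bar\tau+\eta)D\rceil$. Then $\E V_k=(\lambda-\mu)k-\lambda D\ge cD$, so $V_k>0$ with probability $1-o(1)$. The case $k\ge D$ of \eqref{late} gives $\pex\ge1-kr-o(1)$.

For the upper bound, empty the queue every $\lceil hD\rceil$ slots. At a lag $k\in[\eta D,(\bar\tau-\eta)D]$ after a look, the law of large numbers gives $N_t=(\lambda-\mu)k+o(D)$ and $M_t=\lambda D+o(D)$ in probability. Thus $0<N_t\le M_t$ with probability $1-o(1)$, and $p_0+\pex\le1-(\bar\tau-2\eta)/h+o(1)$. Use \eqref{waste} and let $\eta\to0$ in both bounds. \hfill$\square$

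\subsection{Comparison with Monitoring at Arrivals}
The policies of \cite{FT} look $\lambda D$ times per $D$ slots, but they cannot act during a pause in the traffic. The next result applies to all of them, including the optimal one.

\begin{theorem}\label{arr}
Let $\lambda>\mu$ and $\lambda+\mu<1$. There is $c>0$ such that, for all large $D$, every policy that does not see the future and drops from the head only in arrival slots has $G\ge e^{cD}\GE$.
\end{theorem}
\begin{proof}
Choose $\delta\in(0,1/2)$ with $q^{\mu/2}\le\nu^\delta$. Let $k=\lfloor\delta D\rfloor$ and $M'_t=A(t-D+k,t]$. Then $\E q^{M'_t}=\beta^{D-k}$ for $t\ge D$. Under the law weighted by $q^{M'_t}$, the variable $M'_t$ is binomial with parameters $D-k$ and $\mu/\beta$. So for large $D$,
\[
\av{q^{M'_t}\one\{M'_t\ge\mu D/2\}}\ge\beta^{D-k}/2 .
\]

We split the left side according to whether $N_t\le M'_t$. By Lemma~\ref{level}, the times with $N_t\le M'_t$ contribute at most $\sum_{n\le D}p_nq^n\le(D+1)p_0$.

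If $N_t>M'_t$, the head has age at least $D-k$. With probability $\nu^k$ the next $k$ slots contain nothing, and the head is then expired at time $t+k$. These times therefore contribute at most $q^{\mu D/2}\nu^{-k}\pex\le\pex$. Thus
\[
p_0+\pex\ge\frac{\beta^{D-k}}{2(D+1)} .
\]
The claim follows from \eqref{waste} and $\GE=O(\beta^D)$.
\end{proof}

\section{Numerical Examples}\label{num}
The following values evaluate the limiting formulas. They are not simulations, and they do not indicate how large $D$ must be.

For $\lambda=0.3$ and $\mu=0.2$, the parameters used to compare the $AB-n$ policies in \cite{FT}, we get $\gamma\approx0.1054$, $\tau\approx0.1338$ and $\bar\tau=3$. The threshold is about $7.47$ looks per $D$ slots. With eight looks per $D$ slots on average, the trim-and-test policy matches EDF and has an exponentially smaller gap than any policy that looks only at arrivals. With seven, no timer policy matches EDF. One look per $3D$ slots is the least for which the gap still tends to zero.

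For $\lambda=0.2$ and $\mu=0.3$, we get $\kappa=7/27$ and $T=29D/9$. Monitoring can divide the loss by $27/7$, and one look per $29D/9$ slots obtains this whole factor.

For $\lambda=\mu=0.25$, a budget of $32\log D/D^2$ gives twice the loss of EDF. With half of that budget, the ratio is unbounded.

\section{Conclusion}\label{conc}
We treated the monitoring times of a deadline queue as a decision with a budget. For fixed $\lambda,\mu$ and long deadlines, a timer matches the gap of EDF with $O(1/D)$ looks per slot when $\lambda\ne\mu$. When $\lambda=\mu$, it comes within any fixed factor greater than one using $O(\log D/D^2)$ looks per slot. The constants are sharp in each regime.

Some cases are not covered. For $\lambda>\mu$, we have not determined the ratio $G^*/\GE$ exactly at $h=\tau$. Our estimates are not uniform as $\lambda-\mu\to0$, so the transition between the regimes is open. It would also be interesting to let the controller observe arrivals for free and pay only for looking at the queue.

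\end{document}
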